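# Classification of self-dual $C^2$-cone reducible cones without polyhedral part

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the proper cones that are $C^2$-cone reducible together with their polars, and whose only polyhedral critical cones are subspaces and half-subspaces. We prove that such a cone is either smooth away from its vertex, or has a finite Weyl group and the Schläfli symbol of a simplex, a cube, a cross-polytope, the 24-cell or the hexagon. The simplex type occurs only for the cones of positive semidefinite Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$. As an application, these matrix cones are the only nonsmooth self-dual cones in the class. This is a theorem of Koecher–Vinberg type in which homogeneity is replaced by cone reducibility.

## 1 Introduction

Cone reducibility [6] is the usual structural hypothesis in the stability theory of nonpolyhedral conic constraints; see, for example, [10, 17]. It is a local condition, which asks that a set be a smooth deformation of a cone near each of its points.

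Let $\mathbb Y$ be a Euclidean space of dimension $n$, and let $K\subseteq\mathbb Y$ be a proper cone, that is, a pointed closed convex cone with nonempty interior. Liu, Sun and Pan [17, Theorem 2.1] proved that the normal cone mapping of a $C^2$-cone reducible set is calm. In [17, Remark 2.2(a)] they singled out the reducible cones with $K^\circ=-K$, for which $\mathcal N_K$ is then both calm and metrically subregular. They named two examples, the Lorentz cone and the positive semidefinite cone. We ask which other examples exist. More generally, which proper cones are **bireducible**, in the sense that both $K$ and $K^\circ$ are $C^2$-cone reducible?

Every polyhedral cone is bireducible, and there are many self-dual polyhedral cones [1]. We therefore set polyhedral behavior aside. We call $K$ **purely nonpolyhedral** if, among its critical cones
$$\mathcal C_K(y,\lambda)=\mathcal T_K(y)\cap\lambda^\perp,\qquad (y,\lambda)\in\operatorname{gph}\mathcal N_K,$$
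the only polyhedral ones are subspaces and half-subspaces. Both examples above have this property in dimension $n\ge3$.

To a purely nonpolyhedral bireducible cone we attach a Schläfli symbol, computed from the dimensions of its critical cones. Theorem 3.1 restricts this symbol to five types. The semidefinite, spectral norm and nuclear norm cones represent the three infinite families. Theorem 4.1 identifies all cones of simplex type. Theorem 4.2 then shows that a self-dual cone in this class is either smooth or a Hermitian positive semidefinite cone.

The closest earlier results assume either a large symmetry group or an incidence axiom. The Koecher–Vinberg theorem [11] requires homogeneity, and the characterizations in [2, 3] also require transitive group actions. Madden and Robertson [18] related convex bodies to regular polytopes when the symmetry group is transitive on flags. Labardini-Fragoso, Neumann-Coto and Takane [16] assumed an irreducible modular face lattice. Apart from exceptional dimensions, they obtained a face-preserving homeomorphism onto a matrix model. Krauss, Schillewaert and Van Maldeghem [15] characterized Veronese varieties by incidence and tangency axioms. Here no automorphism and no incidence axiom is assumed. In the self-dual case of rank at least three, modularity and homogeneity are both conclusions.

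Several tools are borrowed. The use of Münzner's theorem [19] on a space of flags is due to Knarr [13]; see also Kramer [14]. The operators in Section 3 are modeled on those of Bernstein, Gelfand and Gelfand [5]. Recovering a finite Weyl group from fibrations has an algebro-geometric precedent in [20]. Centroids of faces are used in [16], and the recognition of an ellipsoid in Section 4 is a variant of an argument of Benzécri [4].

We write $K^*=-K^\circ$. For a point or subset $T$ of $K$, its conjugate face is $T^\triangle=K^*\cap T^\perp$, so that $y^\triangle=-\mathcal N_K(y)$. The same notation is used for other proper cones in their own spaces. The smallest face containing $y$ is $F(y)$, and $[A,B]$ is the set of faces between the faces $A$ and $B$. The orthogonal projector onto $\operatorname{span}F$ is $P_F$. Faces are metrized by $d(F,F')=\|P_F-P_{F'}\|$, for which dimension is locally constant. The closed unit ball is $\mathbb B$.

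## 2 Preliminaries

This section derives the continuity properties of the faces of a bireducible cone. Pure nonpolyhedrality is used only from Subsection 2.4 on.

### 2.1 Reduction and exposed faces

**Definition 2.1** ([6, Definition 3.135]). A closed convex set $K$ is $C^2$-cone reducible at $y\in K$ if there are a pointed closed convex cone $D$ in a Euclidean space $\mathbb Z$ and a $C^2$ mapping $\Xi$ from a neighborhood of $y$ to $\mathbb Z$ such that $\Xi(y)=0$, $\Xi'(y)$ is onto, and $K=\Xi^{-1}(D)$ near $y$. We call $(\Xi,D)$ a reduction at $y$. We call $K$ reducible if it has a reduction at every point.

Let $K$ be a reducible proper cone and $(\Xi,D)$ a reduction at $y$. Then $D$ is proper. With $\nabla\Xi=(\Xi')^*$, the chain rule for normal cones gives, for $y'\in K$ near $y$,
$$y'^\triangle=\nabla\Xi(y')\,\Xi(y')^\triangle. \tag{1}$$
Consequently,
$$\dim y'^\triangle\le\dim y^\triangle,\quad\text{with equality if and only if }\Xi(y')=0. \tag{2}$$
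The level sets of $y\mapsto\dim y^\triangle$ are thus $C^2$ manifolds. Their connected components will be called **strata**. Strata are invariant under positive scaling.

The cone $D$ is again reducible. Indeed, let $\psi$ be a local $C^2$ right inverse of $\Xi$ with $\psi(0)=y$. For small $z\in D$, take a reduction $(\Xi_1,D_1)$ of $K$ at $y'=\psi(z)$. By (1), $\ker\Xi'(y')\subseteq\ker\Xi_1'(y')$, so $(\Xi_1\circ\psi,D_1)$ is a reduction of $D$ at $z$. Scaling covers the other points of $D$.

**Lemma 2.1** ([17, Theorem 2.1 and Lemma 2.3]). *Let a closed convex set $C$ be $C^2$-cone reducible at $x$, and let $v\in\mathcal N_C(x)$. Then $\mathcal N_C$ is calm at $x$ for $v$, and*
$$\mathcal T_{\mathcal N_C(x)}(v)=\{h\mid(0,h)\in\mathcal T_{\operatorname{gph}\mathcal N_C}(x,v)\}.$$

**Lemma 2.2.** *If $K$ is bireducible, all faces of $K$ and $K^*$ are exposed. Hence conjugation is an order-reversing bijection between their face lattices.*

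**Proof:** Take $y\in K$, a reduction $(\Xi,D)$ at $y$, and $\lambda=\nabla\Xi(y)u$ with $u\in\operatorname{int}D^*$. By (1), an orthogonal pair $(\lambda',y')\in K^*\times K$ near $(\lambda,y)$ satisfies $\lambda'=\nabla\Xi(y')u'$ with $u'$ near $u$ and $u'\perp\Xi(y')$. This forces $\Xi(y')=0$. Conversely, every such $(u',y')$ with $\Xi(y')=0$ gives an orthogonal pair. Thus $\operatorname{gph}\mathcal N_{K^*}$ is a $C^1$ manifold near $(\lambda,-y)$.

By Lemma 2.1, the tangent cone to $\lambda^\triangle$ at $y$ is a subspace. So $y\in\operatorname{ri}\lambda^\triangle$, and $F(y)=\lambda^\triangle$ is exposed. The same argument applies to $K^*$. $\Box$

### 2.2 Continuity of faces

**Lemma 2.3.** *Let $K$ be a reducible proper cone such that all faces of $K^*$ are exposed, and let $y_k\in K$. After passing to a subsequence, there are $b\in K$ and linear maps $L_k\to I$ on $\operatorname{span}b^\triangle$ such that $y_k^\triangle=L_kb^\triangle$, and $b$ and all $y_k$ lie in one stratum.*

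**Proof:** We use induction on $n$. If $y_k=0$ infinitely often, take $b=0$. Otherwise we may assume, after scaling, that $y_k\to y\ne0$. Let $(\Xi,D)$ be a reduction at $y$. Then $\dim D<n$, and all faces of $D^*\cong y^\triangle$ are exposed. By induction, along a subsequence, the points $\Xi(y_k)$ and some point $z$ lie in one stratum $\Sigma$ of $D$, and $\Xi(y_k)^\triangle=L_k'z^\triangle$ with $L'_k\to I$.

The cone $G=\nabla\Xi(y)z^\triangle$ is a face of $K^*$, so $G=b_0^\triangle$ for some $b_0\in K$. By (1), $y_k^\triangle=L_kG$ with $L_k\to I$. For $t>0$ the point $b_t=y+tb_0$ also satisfies $b_t^\triangle=G$.

As $t\downarrow0$, we have $\Xi(b_t)/t\to z_0:=\Xi'(y)b_0$, and $z_0^\triangle=z^\triangle$. The conjugate face is constant on the segment $[z,z_0]$, so $z_0\in\Sigma$. Since $\dim\Xi(b_t)^\triangle=\dim z_0^\triangle$, also $\Xi(b_t)\in\Sigma$ for small $t$.

The path-connected cone $\Sigma$ meets each ball centered at the origin in a connected set. Using local coordinates in which $\Xi$ is a projection, we see that $b_t$ and $y_k$ lie in one stratum for small $t$ and large $k$. Take $b=b_t$. $\Box$

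From now on $K$ is bireducible.

**Proposition 2.1.** *The following statements hold for $K$ and for $K^*$.*

**(a)** *The set of faces is compact. If $F_k\to F$, then along a subsequence $F_k=L_kF$ with linear maps $L_k\to I$.*

**(b)** *Conjugation is Lipschitz continuous.*

**(c)** *For $F'$ near a face $F$, there is a linear isomorphism $\gamma(F')\colon\operatorname{span}F\to\operatorname{span}F'$, Lipschitz in $F'$, with $\gamma(F)=I$ and $F'=\gamma(F')F$.*

**Proof:** Part (a) follows from Lemmas 2.2 and 2.3.

Suppose that $y_k\to y$ within a stratum of $K$. Then $y_k^\triangle\to y^\triangle$ by (1). Every limit of $F(y_k)$ is a face that contains $y$ and is orthogonal to $y^\triangle$, so it equals $F(y)$. Hence $\dim F(y)$ is constant on each stratum.

Now let $G_k=y_k^\triangle$ converge to a face $G$ of $K^*$. By Lemma 2.3 and the preceding paragraph, $\dim G_k^\triangle=\dim G^\triangle$ for large $k$. Every limit of $G_k^\triangle$ is then a face of $G^\triangle$ of full dimension, so it equals $G^\triangle$. Thus conjugation is continuous, and by symmetry it is so in both directions.

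Fix a face $F$ of $K$, a point $y\in\operatorname{ri}F$, and a reduction at $y$. For $F'$ near $F$, we have $P_{F'}y\in\operatorname{ri}F'$ by (a), and $\dim F'^\triangle=\dim F^\triangle$ by continuity. So (1) and (2) give
$$F'^\triangle=\nabla\Xi(P_{F'}y)D^*. \tag{3}$$
This formula and its counterpart for $K^*$ yield (b) and (c). $\Box$

### 2.3 Critical cones and quotients of faces

For a face $A$, put $Q_A=P_{A^\triangle}$, and let $K_A$ be the dual cone of $A^\triangle$ within $\operatorname{span}A^\triangle$. For faces $A\subseteq B$, define $B/A:=Q_AB$.

**Lemma 2.4.** *The map $B\mapsto B/A$ is an isomorphism of $[A,K]$ onto the face lattice of $K_A$, and $B/A=K_A\cap(B^\triangle)^\perp$.*

**Proof:** Take $y\in\operatorname{ri}A$ and a reduction at $y$, normalized so that $\Xi'(y)=Q_A$ and $D=K_A$. We claim that, for every face $B\supseteq A$,
$$\{z\in D\mid z^\triangle=B^\triangle\}=Q_A(\operatorname{ri}B). \tag{4}$$
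For $b\in\operatorname{ri}B$ we have $(Q_Ab)^\triangle=A^\triangle\cap b^\perp=B^\triangle$. This gives one inclusion.

Conversely, let $z^\triangle=B^\triangle$. For small $t>0$, put $y_t=\psi(tz)$ and $B_t=F(y_t)$. Then $B_t^\triangle=\nabla\Xi(y_t)B^\triangle$. By Proposition 2.1, $B_t=\gamma_tB$ with $\gamma_t=I+O(t)$.

The point $a_t=\gamma_ty$ is in the relative interior of the face $\gamma_tA$, which tends to $A$. Hence $\Xi(a_t)=0$ by (2). Both $y_t$ and $a_t$ are $y+O(t)$, so
$$tz=\Xi(y_t)-\Xi(a_t)=Q_A(y_t-a_t)+O(t^2).$$
Therefore the bounded vectors $h_t=\gamma_t^{-1}(y_t-a_t)/t\in\operatorname{span}B$ satisfy $Q_Ah_t\to z$.

Apply (2) to $D$ at $z$ and rescale. This gives $\varepsilon>0$ such that $\dim y'^\triangle\le\dim B_t^\triangle$ whenever $y'\in K$ and $\|y'-y_t\|\le2\varepsilon t$. A relative boundary point of $B_t$ has a strictly larger conjugate face, so no such point is that close to $y_t$. Applying $\gamma_t^{-1}$, we obtain
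$$y+t\big(h_t+\varepsilon(\mathbb B\cap\operatorname{span}B)\big)\subseteq B$$
for small $t$. Since $Q_Ay=0$, the set $Q_AB$ contains a relative ball of fixed radius around $Q_Ah_t$. Thus $z\in\operatorname{ri}(Q_AB)=Q_A(\operatorname{ri}B)$, which proves (4).

By (4), the exposed face $K_A\cap(B^\triangle)^\perp$ is the union of the sets $Q_A(\operatorname{ri}E)$ over $E\in[A,B]$. It therefore equals $B/A$. The relative interiors of these faces partition $K_A$, so there are no other faces. $\Box$

**Remark 2.1.** For $y\in\operatorname{ri}A$ and $\lambda\in\operatorname{ri}B^\triangle$, Lemma 2.4 gives $\mathcal C_K(y,-\lambda)=\ker Q_A\oplus B/A$. A pointed polyhedral cone of dimension at least two has a two-dimensional face. Hence $K$ is purely nonpolyhedral if and only if no quotient $B/A$ has dimension two.

Let $c(F)\in\operatorname{ri}F$ be the centroid of $F\cap\mathbb B$. It is continuous in $F$ by Proposition 2.1. Every $z\in B/A$ has a unique representation
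$$z=\sum_{j=1}^k t_jQ_Ac(E_j),\qquad t_j>0,\quad A\subsetneq E_1\subsetneq\dots\subsetneq E_k\subseteq B. \tag{5}$$
Indeed, $E_k/A$ must be the smallest face containing $z$. The coefficient $t_k$ must be the largest one for which $z-t_kQ_Ac(E_k)$ stays in that face. One then repeats the procedure with the remainder.

**Lemma 2.5.** *The dimension of $B/A$ is locally constant in the pair $A\subseteq B$. Moreover, locally there is $\kappa$ such that*
$$\operatorname{dist}(z,B'/A')\le\kappa\|z\|\big(d(A,A')+d(B,B')\big)\qquad\forall z\in B/A. \tag{6}$$

**Proof:** The pairs $A\subsetneq E$ form a compact set, so $\langle c(A^\triangle),c(E)\rangle\ge\delta$ on this set for some $\delta>0$. Pairing (5) with $c(A^\triangle)$ gives $\delta\sum t_j\le\|z\|$. Thus $z=Q_Ab$ with $b\in B$ and $\|b\|\le\|z\|/\delta$. Now (6) follows from Proposition 2.1(b) and (c).

The number $\dim(B/A)=\operatorname{rank}Q_AP_B$ is lower semicontinuous. Suppose that $(A_k,B_k)\to(A,B)$ with $\dim(B_k/A_k)>\dim(B/A)$. Choose unit vectors $v_k\in\operatorname{span}(B_k/A_k)$ orthogonal to $B/A$. For each $\varepsilon>0$, (6) shows that $Q_{A_k}c(B_k)+\varepsilon v_k\notin B_k/A_k$ for large $k$.

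So some relative boundary points of $B_k/A_k$ converge to $Q_Ac(B)$. They lie in faces $E_k/A_k$ with $E_k\subsetneq B_k$, and a subsequence of $E_k$ converges to some $E\subsetneq B$. By (6), $Q_Ac(B)\in E/A$. This contradicts $Q_Ac(B)\in\operatorname{ri}(B/A)$. $\Box$

### 2.4 Spaces of flags

From now on $K$ is also purely nonpolyhedral. For $A\subsetneq B$, let $\Omega[A,B]$ be the space of maximal chains, or **flags**, in $[A,B]$. A face $E'$ covers $E$ exactly when $\dim(E'/E)=1$. So this space is compact by Proposition 2.1 and Lemma 2.5.

**Lemma 2.6.** *The space $\Omega[A,B]$ is connected.*

**Proof:** We use induction on $\dim B-\dim A$, and may assume $\dim(B/A)\ge3$. Let $f$ be a locally constant function on $\Omega[A,B]$. For $A\subsetneq E\subsetneq B$, it takes a single value $f(E)$ on the connected set $\Omega[A,E]\times\Omega[E,B]$. Comparable faces have the same value. By compactness of the flag space, $f(E)$ is locally constant in $E$.

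For a nonzero relative boundary point $z$ of $B/A$, let $E_z/A$ be the smallest face containing it. If $z_k\to z$, every limit of $E_{z_k}$ contains $E_z$ by (6). Hence $z\mapsto f(E_z)$ is locally constant. Its domain is connected, so $f$ is constant. $\Box$

All flags $\{0\}=F_0\subset F_1\subset\dots\subset F_r=K$ therefore have the same length $r$, the **rank** of $K$. We put $\operatorname{rk}F_i=i$. By Lemmas 2.5 and 2.6, the numbers
$$m_i=\dim(F_{i+1}/F_{i-1})-2\ge1,\qquad g_i=\frac{2\big(\dim(F_{i+2}/F_{i-1})-3\big)}{m_i+m_{i+1}} \tag{7}$$
do not depend on the flag. We call $\{g_1,\dots,g_{r-2}\}$ the **Schläfli symbol** of $K$.

**Lemma 2.7.** *On the triples $A\subset E\subset B$ of ranks $i-1,i,i+1$, the map $(A,E,B)\mapsto(A,B)$ is a fiber bundle with fiber $S^{m_i}$. It has Lipschitz local parametrizations $(A,B,\zeta)\mapsto E$ with $\zeta\in S^{m_i}$.*

**Proof:** Fix $(A_0,B_0)$ and $c_0\in\operatorname{ri}(B_0/A_0)$. Put $\mathbb L=\operatorname{span}(B_0/A_0)$, and let $\zeta$ range over the unit sphere of $\mathbb L\cap c_0^\perp$. For nearby $(A,B)$, the projector $P$ onto $\operatorname{span}(B/A)$ is Lipschitz in $(A,B)$, because $Q_AP_B$ has constant rank.

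The cones $\mathbb L\cap P^{-1}(B/A)$ satisfy an estimate of the form (6). They are uniformly pointed and contain a common ball of $\mathbb L$ around $c_0$. Hence
$$\tau=\min\{t\mid P(\zeta+tc_0)\in B/A\}\quad\text{and}\quad z=P(\zeta+\tau c_0)$$
are Lipschitz in $(A,B,\zeta)$. As $\zeta$ varies, $z$ meets each boundary ray $E/A$ exactly once.

Take a reduction at $y\in\operatorname{ri}A_0$, and put $z'=\Xi'(P_Ay)z$. By (3), we have $z'\in D$ and
$$E^\triangle=A^\triangle\cap z^\perp=\nabla\Xi(P_Ay)\,z'^\triangle.$$
The dimension of $E^\triangle$ is constant by Lemma 2.6, so $z'$ locally stays in one stratum of $D$. By (1) for $D$, the face $z'^\triangle$ is locally Lipschitz there. Proposition 2.1(b) shows that $E$ is Lipschitz in $(A,B,\zeta)$. Over a compact neighborhood, this continuous bijection is a homeomorphism. $\Box$

## 3 Weyl group of the cone $K$

Fix faces $A\subset B$. Let $S$ be the set of integers strictly between their ranks, and assume $s:=|S|\ge1$. Put
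$$\Omega=\Omega[A,B],\qquad N=\dim(B/A)-s-1.$$
For $J\subseteq S$, let $\pi_J\colon\Omega\to\Omega_J$ be the surjection that deletes the faces with ranks in $J$. All cohomology is Čech cohomology with coefficients in $\mathbb F_2$. Standard facts on Coxeter groups are taken from [7].

### 3.1 Operators on the cohomology of the flag space

Let $\Delta$ be the simplex with vertex set $S$. Let $X$ be the set of unit vectors in the relative boundary of $B/A$, which is a sphere of dimension $N+s-1$. Normalizing $\sum_{i\in S}t_iQ_Ac(F_i)$ defines a continuous surjection $\Omega\times\Delta\to X$. By (5), it identifies $(F,t)$ and $(F',t')$ exactly when $t=t'$ and $F_i=F_i'$ for all $i$ with $t_i>0$. This description has two consequences.

First, $\Omega\times\operatorname{ri}\Delta$ is a connected open subset of $X$. Poincaré duality on this manifold gives the following facts.

- $H^b(\Omega)=0$ for $b>N$, and $H^N(\Omega)=\mathbb F_2\,\omega$ for a class $\omega\ne0$.
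- The cup product pairing into $H^N(\Omega)$ is perfect.
- The class $\omega$ restricts to zero on every proper closed subset of $\Omega$.

Second, filtering $X$ by the skeleta of $\Delta$ gives a spectral sequence
$$E_1^{c,b}=\bigoplus_{|J|=s-1-c}H^b(\Omega_J)\ \Longrightarrow\ H^{b+c}(X),\qquad0\le c\le s-1. \tag{8}$$
Here $d_1$ is the sum of the pullbacks, and $d_t$ has bidegree $(t,1-t)$.

By Lemma 2.7, each $\pi_j$ is a sphere bundle. Let $\pi_{j!}$ be the fiber integration in its Gysin sequence, and define
$$\partial_j=\pi_j^*\pi_{j!}\colon H^b(\Omega)\to H^{b-m_j}(\Omega).$$
This operator is $H^*(\Omega_j)$-linear and vanishes on $\operatorname{im}\pi_j^*$, so $\partial_j^2=0$. It commutes with restriction to open or closed unions of fibers of $\pi_j$. For $T\subseteq\Omega$, put $\operatorname{sat}_jT=\pi_j^{-1}(\pi_jT)$.

**Lemma 3.1.** *If $\partial_{i_1}\cdots\partial_{i_l}\omega=1$, then $\operatorname{sat}_{i_l}\cdots\operatorname{sat}_{i_1}\{x\}=\Omega$ for every $x\in\Omega$.*

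**Proof:** Put $T_0=\{x\}$ and $T_k=\operatorname{sat}_{i_k}T_{k-1}$. If $T_l\ne\Omega$, then $\omega$ vanishes on $T_l$. Hence $\partial_{i_l}\omega$ vanishes on $T_l$, and so on $T_{l-1}$. Repeating the argument shows that $1$ vanishes on $T_0$, which is false. $\Box$

Let $W$ be the Coxeter group with generators $\sigma_i$, $i\in S$, in which $\sigma_i\sigma_{i+1}$ has order $g_i$ and nonadjacent generators commute. For a reduced expression $w=\sigma_{i_1}\cdots\sigma_{i_l}$, put
$$\mu(w)=m_{i_1}+\dots+m_{i_l},\qquad\partial_w=\partial_{i_1}\cdots\partial_{i_l}.$$
We call $\mu(w)$ the weight of $w$. The next proposition justifies these definitions. We write $W_J$ for the subgroup generated by the $\sigma_j$ with $j\in J$, and $w_J$ for its longest element when it is finite. The set $\operatorname{Des}(w)$ consists of those $j$ for which some reduced expression of $w$ begins with $\sigma_j$.

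### 3.2 Finiteness of the Weyl group

**Proposition 3.1.** **(a)** *If $i,i+1\in S$, then $g_i$ is an integer with $g_i\ge3$, and $m_i=m_{i+1}$ when $g_i$ is odd.*

**(b)** *The group $W$ is finite, and $N=\mu(w_S)$.*

**(c)** *The operator $\partial_w$ does not depend on the reduced expression, and the classes $\omega_w:=\partial_w\omega$, $w\in W$, form a basis of $H^*(\Omega)$.*

**Proof:** We use induction on $s$, for all intervals at once. For $s=1$, the space $\Omega$ is a sphere and the result is clear. For $s\ge3$, part (a) is known by induction, so $W$ and $\mu$ are defined. For $s=2$, we let $W$ denote the *infinite* dihedral group until Step 4.

**Step 1: the fibers.** Let $\emptyset\ne J\subsetneq S$. Each fiber $R$ of $\pi_J$ is a product of flag spaces of shorter intervals. By induction, $W_J$ is finite and $H^*(R)$ has the basis $\partial_u\omega_R$, $u\in W_J$, where $\omega_R$ has degree $\mu(w_J)$. For $u,w\in W_J$ with $\mu(w)+\mu(u)=\mu(w_J)$, the class $\partial_w\partial_u\omega_R$ equals $1$ if $wu=w_J$, and $0$ otherwise.

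Fix reduced expressions for the elements of $W_J$. The operators $\partial_w$ of weight $b$ define a morphism from the $b$-th direct image sheaf of $\mathbb F_2$ under $\pi_J$ to a sum of copies of the constant sheaf. Since $\pi_J$ is proper, the stalks are the groups $H^b(R)$, and we have just seen that the morphism is bijective on them. So the direct image sheaves are constant.

In the Leray spectral sequence of $\pi_J$, the term of highest base degree and highest fiber degree survives. Hence
$$H^b(\Omega_J)=0\qquad\text{for }b>N-\mu(w_J). \tag{9}$$
In particular, $m_j\le N$, and $\pi_{j!}$ is injective on $H^N(\Omega)$. It follows that
$$\alpha\cdot\partial_j\beta=\partial_j\alpha\cdot\beta\qquad\text{if }\deg\alpha+\deg\beta=N+m_j, \tag{10}$$
because $\pi_{j!}$ maps both sides to $\pi_{j!}\alpha\cdot\pi_{j!}\beta$.

**Step 2: split subsets.** Say that a nonempty $J\subsetneq S$ *splits* if $\partial_{w_J}\omega\ne0$ for some reduced expression of $w_J$. In that case, duality and (10) give a class $a_J$ of degree $\mu(w_J)$ that the reversed expression maps to $1$. So $a_J$ restricts to $\omega_R$ on every fiber.

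The Leray–Hirsch theorem for proper maps now shows that $H^*(\Omega)$ is free over $H^*(\Omega_J)$, with basis $\partial_ua_J$, $u\in W_J$. Any reduced expression of $w_J$ gives an $H^*(\Omega_J)$-linear operator that maps $a_J$ to $1$. For degree reasons it kills the other basis elements. Therefore
$$\partial_{w_J}\text{ is well defined},\qquad\pi_J^*\text{ is injective},\qquad\operatorname{im}\pi_J^*=\operatorname{im}\partial_{w_J}. \tag{11}$$
If $\{j\}$ splits, we also get $\ker\partial_j=\operatorname{im}\partial_j$. By restricting $a_J$, the same conclusions hold on every closed union of fibers of $\pi_J$.

**Step 3: the rows of (8).** Consider the integers $q$ with $0\le q\le N$. Require in addition that $q<N$ if $s=2$, and that $q\le\mu(w_S)$ if $W$ is finite. We prove the following by induction on $q$.

1. Every nonempty $J\subsetneq S$ with $\mu(w_J)\le q$ splits.
2. The classes $\omega_w$ with $\mu(w)=q$ form a basis of $H^{N-q}(\Omega)$.
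3. If $q>0$, the row $b=N-q$ of $E_2$ vanishes, unless $W$ is finite and $q=\mu(w_S)$.

Any two reduced expressions of an element are related by braid moves. So statement 1 and (11) make $\partial_w$ well defined for $\mu(w)\le q$. The case $q=0$ is clear.

Let $q>0$. By (9) and induction, the only nonzero term of $E_2$ above the row $N-q$ is $E_2^{s-1,N}$, which lies in the last column. Hence the last two terms of this row of $E_2$ survive. Their total degrees lie strictly between $0$ and $\dim X$, so they vanish. Thus
$$\text{the row }N-q\text{ of }E_1\text{ is exact at its last two terms.} \tag{12}$$

Suppose that $m_j=q$. By (9), $H^{N-q}(\Omega_J)=0$ for $\{j\}\subsetneq J\subsetneq S$. So the nonzero class $\pi_{j!}\omega$ is not a $d_1$-boundary. By (12) it is not a cycle, which means that $\{j\}$ splits.

Now let $m_j\le q$. In $H^{N-q+m_j}(\Omega)$, the space $\ker\partial_j=\operatorname{im}\partial_j$ is spanned by the basis elements $\omega_v$ with $j\in\operatorname{Des}(v)$. Consequently,
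$$\{\partial_j\omega_v\mid\mu(v)=q-m_j,\ j\notin\operatorname{Des}(v)\}\ \text{ is linearly independent.} \tag{13}$$
In particular, no reduced expression of weight $q$ annihilates $\omega$. This proves statement 1.

By (9), (11) and (13), for every nonempty $J\subsetneq S$ the space $H^{N-q}(\Omega_J)$ has the basis
$$\{\omega_w\mid\mu(w)=q,\ J\subseteq\operatorname{Des}(w)\},$$
and the pullbacks between these spaces are inclusions. The row without its last term is therefore a direct sum over the elements $w$ of weight $q$. The summand for $w$ is the chain complex of the simplicial complex
$$\{J\mid\emptyset\ne J\subseteq\operatorname{Des}(w),\ J\ne S\}.$$
This complex is a full simplex unless $w=w_S$. In the latter case it is the boundary of a simplex with $s\ge3$ vertices. It is connected in all cases, so (12) gives statement 2. Full simplices are acyclic, which gives statement 3.

**Step 4: the case $s=2$.** Write $S=\{i,i+1\}$. Each $\{j\}$ splits: this follows from Step 3 if $m_j<N$, and from $\pi_{j!}\omega=1$ if $m_j=N$. Hence $1\in\operatorname{im}\partial_j$. By Step 3, some alternating word of weight $N$ that begins with $j$ maps $\omega$ to $1$.

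The two words so obtained have the same length $g$, since otherwise one would be a proper factor of the other. Adding their weights gives $2N=g(m_i+m_{i+1})$, so $g=g_i$. If $g$ is odd, equality of the weights gives $m_i=m_{i+1}$. If $g\le2$, Lemma 3.1 would place all extreme rays of $B/A$ in one proper face. Thus $g\ge3$.

The two words define the same operator, since both have degree $-N$. The alternating words of weight less than $N$ are exactly those of length less than $g$. This proves (a)–(c) for the dihedral group of order $2g$.

**Step 5: finiteness for $s\ge3$.** Suppose that $W$ is infinite, or that it is finite with $\mu(w_S)>N$. Then Step 3 reaches $q=N$. So there is exactly one element $w$ of weight $N$, and $\omega_w=1$. Every $\{j\}$ splits, so $1\in\operatorname{im}\partial_j$ and $j\in\operatorname{Des}(w)$ for every $j$. This forces $W$ to be finite and $w=w_S$, a contradiction.

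Hence $W$ is finite and $\nu:=\mu(w_S)\le N$. By Step 3, all nonempty proper subsets split and $\partial_{w_S}\omega\ne0$. It remains to prove $\nu=N$.

**Step 6: the dimension.** By duality and (10), there is $a\in H^\nu(\Omega)$ with $\partial_{w_S}a=1$.

Let $\emptyset\ne J\subsetneq S$. By Lemma 3.1 for the shorter intervals, saturating a flag along any reduced expression of $w_J$ produces its whole $\pi_J$-fiber. So the idempotent operations $\operatorname{sat}_j$ satisfy the braid relations. Let $\Omega^0$ be obtained by saturating one flag along a reduced expression of $w_S$. Any generator can be placed at either end of such an expression. Hence the compact set $\Omega^0$ is invariant under every $\operatorname{sat}_j$, and is a union of $\pi_J$-fibers for every $J\subsetneq S$.

By Lemma 2.7, $\Omega^0$ is a countable union of Lipschitz images of subsets of $\mathbb R^\nu$. The same is true of each $\pi_J(\Omega^0)$. These sets have Hausdorff dimension, and hence covering dimension, at most $\nu$. So the spectral sequence (8) for the image of $\Omega^0\times\Delta$ has no nonzero row above $b=\nu$.

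In that spectral sequence, $a|_{\Omega^0}$ lies in the last column. It is not a $d_1$-boundary: on $\Omega^0$ the operator $\partial_{w_S}$ is well defined by Step 2, kills every $\operatorname{im}\pi_j^*$, and maps $a$ to $1$. Therefore $a|_{\Omega^0}$ is nonzero in $E_\infty$. By naturality, so is $a$ in (8). Thus $H^{\nu+s-1}(X)\ne0$, which gives $\nu=N$. $\Box$

Combining Proposition 3.1 with Münzner's theorem gives the first main result.

**Theorem 3.1.** *Let $K$ be a purely nonpolyhedral bireducible cone of rank $r\ge3$. Then its Schläfli symbol is one of*
$$\{3,\dots,3\},\qquad\{4,3,\dots,3\},\qquad\{3,\dots,3,4\},\qquad\{3,4,3\},\qquad\{6\}.$$
*Its group $W$ is accordingly a Weyl group of type $A_{r-1}$, $B_{r-1}$, $F_4$ or $G_2$. Moreover, $n=r+\mu(w_S)$, and the flag space of $K$ has mod 2 Poincaré polynomial $\sum_{w\in W}t^{\mu(w)}$.*

**Proof:** For an interval with $S=\{i,i+1\}$, the sphere $X$ is the double mapping cylinder of $\pi_i$ and $\pi_{i+1}$. The spaces $\Omega$, $\Omega_i$ and $\Omega_{i+1}$ are retracts of open subsets of $X$. By Lemma A.1 in the Appendix, $g_i\in\{3,4,6\}$. Now apply Proposition 3.1 to $[\{0\},K]$ and use the classification of finite Coxeter groups. $\Box$

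**Example 3.1.** Let $2\le p<q$ and $K=\{(t,M)\in\mathbb R\times\mathbb R^{p\times q}\mid\|M\|_2\le t\}$. Then $K^*$ is the epigraph of the nuclear norm. Both are Ky Fan norm cones, so $K$ is bireducible [9]. The proper nonzero faces of $K$ are smaller spectral norm cones, and those of $K^*$ are real semidefinite cones. Hence $K$ is purely nonpolyhedral, with $r=p+1$, $m_1=q-p$ and $m_i=1$ for $i\ge2$. By (7), the symbols of $K$ and $K^*$ are $\{4,3,\dots,3\}$ and $\{3,\dots,3,4\}$.

## 4 Application of the Weyl group to symmetric cones

Write $\operatorname{Herm}_r(\mathbb K)_+$ for the cone of positive semidefinite Hermitian $r\times r$ matrices over $\mathbb K$. Here $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, or $\mathbb K=\mathbb O$ and $r=3$.

### 4.1 Characterization of the cones of simplex type

**Theorem 4.1.** *A purely nonpolyhedral bireducible cone of rank $r\ge3$ with symbol $\{3,\dots,3\}$ is linearly isomorphic to some $\operatorname{Herm}_r(\mathbb K)_+$.*

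**Proof:** By Proposition 3.1, all $m_i$ have a common value $m$, and
$$\dim(B/A)=k+m\binom k2\qquad\text{when }\operatorname{rk}B-\operatorname{rk}A=k. \tag{14}$$
We call the faces of ranks $1$, $2$ and $r-1$ points, lines and hyperplanes. We identify a point with a chosen generator when convenient.

**Step 1: modularity.** The longest element of a symmetric group has a reduced expression in which the first generator occurs only once. By Lemma 3.1, any two atoms of an interval are therefore covered by a common face. Using the last generator gives the dual statement. So the face lattice is modular:
$$\operatorname{rk}(E\vee F)+\operatorname{rk}(E\cap F)=\operatorname{rk}E+\operatorname{rk}F. \tag{15}$$
In particular, the points and lines in a face of rank three form a projective plane.

Let $B$ cover $H$, and let $p$ be a point of $B$ outside $H$. Every line $E\subseteq B$ through $p$ meets $H$ in a point, which $Q_p$ maps onto the ray $E/p$. So $Q_pH=B/p$. By (14), these two cones have the same dimension. Hence
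$$Q_p\colon H\to B/p\ \text{ is a linear isomorphism.} \tag{16}$$

**Step 2: lines are Lorentz cones.** By (16), every perspectivity between two lines in a face of rank three is induced by a linear isomorphism. The projectivities of a line in a projective plane act triply transitively on its points. So the linear automorphism group of each line $E$ is triply transitive on the boundary rays of $E$.

By Alexandrov's theorem, the boundary of a compact base of $E$ has a second-order expansion at some point. By transitivity it has one at every point. The quadratic term is positive definite at a point farthest from a given interior point, and hence at every point.

Fix distinct points $p,q$ of $E$. Let $T_E$ be the intersection of the tangent hyperplanes at $p$ and $q$ in $\operatorname{span}E$. The set $\{(x,t)\in T_E\times\mathbb R\mid p+x+tq\in E\}$ is the epigraph of a convex function $f$. This function is finite because the supporting hyperplane at $q$ is unique. Moreover, $f(x)=f_2(x)+o(\|x\|^2)$ with $f_2$ a positive definite quadratic form.

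An automorphism fixing the two rays acts, after scaling, by $(x,t)\mapsto(\phi x,\chi t)$. Then $f\circ\phi=\chi f$, and so $f_2\circ\phi=\chi f_2$. These maps $\phi$ act transitively on $T_E\setminus\{0\}$. Hence $f/f_2$ is constant, so $f=f_2$ and
$$E=\{ap+x+tq\mid x\in T_E,\ a,t\ge0,\ at\ge f_2(x)\}. \tag{17}$$

**Step 3: homogeneity.** Let $p$ be a point outside a hyperplane $H$. Let $\ell$ generate $H^\triangle$, and put $T=\ker Q_p\cap\ell^\perp$. By (16),
$$\mathbb Y=\mathbb Rp\oplus T\oplus\operatorname{span}H,\qquad\ell^\perp=T\oplus\operatorname{span}H.$$
For $\rho\ne0$, let $\delta_\rho$ act on the three summands by $\rho^2$, $\rho$ and $1$.

Let $E$ be a line through $p$, and put $q=E\cap H$. The subspaces $\ker Q_p$ and $\ell^\perp$ cut out the tangent hyperplanes of $E$ at $p$ and $q$. So $T_E\subseteq T$, and $\delta_\rho E=E$ by (17). These lines contain all extreme rays of $K$. Hence $\delta_\rho\in\operatorname{Aut}K$.

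Given $e\in\operatorname{int}K$ and a point $p$, scale $p$ so that $h=e-p$ is on the boundary of $K$. By (15), $H=F(h)$ is a hyperplane not containing $p$. Since $\delta_\rho e=\rho^2p+h$, the tangent space at $e$ to the orbit of the Lie group $\operatorname{Aut}K$ contains $p$. The points span $\mathbb Y$, so every orbit in $\operatorname{int}K$ is open. Thus $K$ is homogeneous.

**Step 4: self-duality.** Let $\varphi(y)=\int_{K^*}\exp(-\langle y,\lambda\rangle)\,d\lambda$. It satisfies $\varphi(Ly)=|\det L|^{-1}\varphi(y)$ for $L\in\operatorname{Aut}K$, and the Hessian $\beta$ of $\log\varphi$ at $e$ is an inner product [11, Chapter I].

Write $e=p+h$ as in Step 3. Since $\delta_{-1}$ fixes $e$, it preserves $\beta$, and so $\beta(p,T)=0$. For $h'\in\operatorname{ri}H$,
$$\log\varphi(\rho^2p+h')=\log\varphi(p+h')-\log|\det\delta_\rho|.$$
Taking mixed derivatives gives $\beta(p,\operatorname{span}H)=0$. Hence $\beta(p,\cdot)$ is a positive multiple of $\ell$.

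Every point $p$ occurs in such a decomposition of $e$, and so does every hyperplane $H$. To see the latter, maximize $\langle c(K^*),h\rangle$ over the compact set $\{h\in H\mid e-h\in K\}$. At a maximizer, $F(e-h)\cap H=\{0\}$. By (15), $e-h$ generates a point and $F(h)=H$.

Thus $y\mapsto\beta(y,\cdot)$ maps the extreme rays of $K$ onto those of $K^*$, and $K$ is a symmetric cone. It is irreducible because it has no two-dimensional face. The classification of irreducible symmetric cones of rank at least three [11, Chapters III and V] completes the proof. $\Box$

### 4.2 Classification of the self-dual cones

**Theorem 4.2.** *Let $n\ge3$ and let $K\subseteq\mathbb Y$ be a closed convex cone with $K^\circ=-K$. Then $K$ is $C^2$-cone reducible and purely nonpolyhedral if and only if one of the following holds:*

**(a)** *the boundary of $K$ is a $C^2$ hypersurface away from the origin;*

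**(b)** *$K$ is linearly isometric to some $\operatorname{Herm}_r(\mathbb K)_+$ with $r\ge3$.*

**Proof:** Suppose that $K$ is reducible and purely nonpolyhedral. Being self-dual, it is proper and bireducible. If $r=2$, the normal cone at each nonzero boundary point is a ray. The reducing cone there is a half-line, which gives (a).

Let $r\ge3$ and $\Omega=\Omega[\{0\},K]$. Conjugation defines a continuous involution
$$\theta(F_1,\dots,F_{r-1})=(F_{r-1}^\triangle,\dots,F_1^\triangle)$$
of $\Omega$. It has no fixed point, since $F_1=F_{r-1}^\triangle$ would make $F_1$ orthogonal to itself. It maps the fibers of $\pi_J$ to those of $\pi_{r-J}$, so $\theta^*\partial_i=\partial_{r-i}\theta^*$. The cohomology of a fiber of $\pi_{\{i,i+1\}}$ has dimension $2g_i$, so $g_i=g_{r-1-i}$.

By Theorem 3.1, the symbol is $\{3,\dots,3\}$, $\{4\}$, $\{6\}$ or $\{3,4,3\}$. Consider the last three cases. There $r$ is odd, and the Coxeter number $h$ of $W$ is $4$, $6$ or $12$. Let $u$ and $v$ be the products of the odd-indexed and of the even-indexed generators. The automorphism $w\mapsto\bar w$ given by $\sigma_i\mapsto\sigma_{r-i}$ exchanges $u$ and $v$. An alternating product of $h$ factors $u$ and $v$ is a reduced expression of $w_S$ [7, Chapter V, §6].

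Let $w=uvu\cdots$ have $h/2$ factors. Then $\bar w^{-1}w$ is such an expression. So $\omega_w$ has degree $N/2$, and by (10),
$$\theta^*\omega_w\cdot\omega_w=\partial_{\bar w}\omega\cdot\partial_w\omega=\omega\cdot\partial_{w_S}\omega=\omega\ne0.$$
This contradicts Lemma A.2 in the Appendix.

Hence the symbol is $\{3,\dots,3\}$, and Theorem 4.1 applies. The cone is homogeneous and self-dual for the given inner product. This inner product is therefore a multiple of the trace form of an associated simple Euclidean Jordan algebra [11, Chapter III], which gives (b).

Conversely, a cone in (a) is reducible. Its critical cones are subspaces, half-subspaces and $K$ itself, which is not polyhedral. A cone in (b) is reduced by the Schur complement; see [6, Example 3.140] for real matrices and [11, Chapter VI] for the Jordan algebra form of the Schur complement. Its critical cones are sums of a subspace and a cone $\operatorname{Herm}_k(\mathbb K)_+$, and these are polyhedral only for $k\le1$. $\Box$

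**Remark 4.1.** **(a)** Pure nonpolyhedrality cannot be replaced by indecomposability. The cones over regular polygons with an odd number of vertices are self-dual after scaling [1], and they are reducible.

**(b)** Alternative (a) contains more than the Lorentz cones. Make a small smooth perturbation of a Lorentz cone near one boundary ray. This changes the dual cone only near the conjugate ray. Making both changes at once gives a smooth self-dual cone that is not a quadric.

Among the purely nonpolyhedral cones, the class singled out in [17, Remark 2.2(a)] thus consists exactly of the smooth self-dual cones and the Hermitian positive semidefinite cones. We have not classified, up to linear isomorphism, the bireducible cones with the other symbols in Theorem 3.1. Nor have we classified those with nontrivial polyhedral critical cones, although Subsections 2.1–2.3 apply to them.

## Appendix

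**Lemma A.1** (Münzner [19]; in this generality Grove and Halperin [12], see also [14, Section 6.4]). *Let $\Omega\to\Omega_1$ and $\Omega\to\Omega_2$ be fiber bundles of compact connected Euclidean neighborhood retracts, with fibers $S^k$ and $S^l$, where $k,l\ge1$. If their double mapping cylinder is a sphere of dimension $N+1$, then $2N/(k+l)\in\{1,2,3,4,6\}$.*

The next lemma is a form of a classical fixed point criterion; compare [8, Chapter VII].

**Lemma A.2.** *Let $\Omega$ be a compact space such that $\Omega\times\mathbb R^k$ is a connected manifold of dimension $N+k$, with $N$ even. Let $\theta$ be a continuous involution of $\Omega$ without fixed points. Then $\alpha\cdot\theta^*\alpha=0$ for every $\alpha\in H^{N/2}(\Omega)$.*

**Proof:** Steenrod's external square extends $\alpha\times\alpha$ to a class in the equivariant cohomology of $\Omega\times\Omega$ under exchange of the factors. Pull this class back by the equivariant map $x\mapsto(x,\theta x)$. Since $\theta$ acts freely, it follows that $\alpha\cdot\theta^*\alpha$ is the pullback of a class in $H^N(\Omega/\theta)$.

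The space $(\Omega/\theta)\times\mathbb R^k$ is also a connected manifold. So $H^N(\Omega/\theta)=\mathbb F_2$ and $H^{N+1}(\Omega/\theta)=0$. In the exact transfer sequence
$$H^N(\Omega/\theta)\to H^N(\Omega)\to H^N(\Omega/\theta)\to0,$$
the second map is therefore bijective. Hence the first map, which is the pullback, is zero. $\Box$
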